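# When Is Fair Participation Tractable?

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that limit the variance of group participation rates guarantee only local optimality. We ask what such a guarantee is worth, and find that it depends on one property of the curve $f$ mapping a group's accuracy to its participation rate: convexity of the squared shortfall $(f(1)-f)^2$. Let $\varepsilon$ be the permitted variance. If the squared shortfall is convex, every local optimum with non-negligible participation is within $O(\varepsilon)$ of the global optimum, for any number of groups. Otherwise, local optima can lose a constant, however small $\varepsilon$ is. We then determine, for every regular curve, the best approximation ratio attainable in polynomial time as $\varepsilon\to0$, by giving an algorithm and a matching NP-hardness result. For a logistic curve used in earlier work, this ratio is below $0.42$.

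## Introduction

A service that performs poorly for a group tends to lose that group's members. Raab et al. (2024) model the resulting problem of **fair participation**. A firm chooses group accuracies $u$ from a convex set $\mathcal A$, and group $g\in[k]$ then participates at rate $f_g(u_g)$. The firm's problem is

$$
\begin{aligned}
\underset{u\in\mathcal A}{\text{maximize}}\quad & U(u):=\frac1k\sum_{g}u_gf_g(u_g)\\
\text{subject to}\quad & V(u):=\operatorname{Var}_g[f_g(u_g)]\le\varepsilon .
\end{aligned}\tag{1}
$$

Their method, Constrained Projected Gradient (CPG), seeks a fair local optimum. Problem 1 is nonconvex even when every $f_g$ is linear, and their analysis does not compare this local optimum with the optimal value $U^\star$.

In this paper, we ask **which populations make local optimality sufficient**, and what can be computed for the others. The answer below is for a common curve $f$, in the worst case over $k$ and $\mathcal A$.

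| | $(f(1)-f)^2$ convex | Otherwise |
|---|---|---|
| Local optima with mean participation at least $\sqrt\varepsilon$ | Lose $O(\varepsilon)$ (Theorem 1) | Can lose a constant (Theorem 2) |
| Best polynomial-time guarantee, if P ≠ NP (Theorems 3 and 4) | Additive error $\Theta(\varepsilon)$ | An explicit ratio $\alpha<1$, as $\varepsilon\to0$ |

The first class contains all concave curves, and also some strictly convex ones. Theorems 1, 3 and 4 allow the curves to differ across groups. Under a slightly stronger condition, which concave curves satisfy, a large fairness multiplier certifies that a local optimum is *exactly* the global one.

To see how a small tolerance can have a large effect, consider a translation service for many languages. The constraint lets it abandon a fraction of order $\varepsilon$ of them. These languages contribute almost nothing to the objective. However, their distance from the mean consumes the variance budget, which limits how well *everyone else* may be served. A poor allocation among a vanishing fraction of the groups can therefore cost a constant fraction of the objective. Convexity of the squared shortfall is what makes that allocation easy.

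### Related Work

The closest work is that of Raab et al. (2024), whose guarantees are local even for concave curves. Hashimoto et al. (2018), Zhang et al. (2019) and Dean et al. (2022) study participation dynamics, but not the approximability of Problem 1.

In performative prediction, Miller, Perdomo, and Zrnic (2021) obtain global guarantees when the performative risk is convex, and Yan and Cao (2023) add known convex constraints. Neither kind of convexity holds here. Jagadeesan, Zrnic, and Mendler-Dünner (2022) dispense with convexity, at a worst-case cost exponential in the dimension. Hardness is known for strategic classification (Hardt et al. 2016), and Anagnostides et al. (2026) identify a complexity transition for performatively stable points. Their transition depends on the strength of the population's response. Ours concerns constrained optima and depends on the response's shape.

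Several of our tools have precedents. Auer, Herbster, and Warmuth (1995) show that composing squared loss with a logistic function creates local minima, and Reid and Williamson (2010) characterize convex composite losses. Our condition is a one-sided form of that convexity, although it does not make Problem 1 convex. Convex envelopes are a standard relaxation for separable problems; Udell and Boyd (2016) bound their error in terms of the number of active constraints. Lemma 2 follows established hardness techniques for quadratic optimization (Bellare and Rogaway 1995), particularly the encoding of Label Cover by linear equations (Guruswami et al. 2016; Briët, Regev, and Saket 2015).

## Setting

We use accuracies $u=-\ell$ in place of the losses of Raab et al. We write $\mathrm E$ for the average over groups and $\|v\|=(\mathrm E v^2)^{1/2}$. Operations on vectors are coordinatewise. A policy $u\in\mathcal A$ is *fair* if $V(u)\le\varepsilon$, where $\varepsilon>0$.

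**Assumption 1** (Achievable Accuracies). *The set $\mathcal A\subseteq[0,1]^k$ is nonempty, compact and convex. If $u\in\mathcal A$ and $0\le u'\le u$, then $u'\in\mathcal A$.*

This combines Assumptions 3 and 8 of Raab et al. Our second assumption is a quantitative strengthening of their monotonicity assumption, and it allows a common baseline rate $\rho_0\ge0$.

**Assumption 2** (Regular Curves). *For some $K\ge1$, each $f_g:[0,1]\to[0,1]$ is twice continuously differentiable, with $f_g(0)=\rho_0$, $1/K\le f_g'\le K$ and $|f_g''|\le K$.*

Throughout, $C$ denotes a constant that depends only on $K$ and may change between occurrences. Let $h_g=f_g^{-1}$ and $\Psi_g(r)=r\,h_g(r)$. Then $U(u)=\mathrm E\,\Psi(f(u))$, and differentiation gives

$$
r/K\le\Psi_g'(r)\le2Kr,\qquad|\Psi_g''|\le3K^4. \tag{2}
$$

By Assumption 1, the firm can *level down* from achievable rates $r$ to the rates

$$
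\rho_0+\theta(r-\rho_0),\qquad\theta\in[0,1]. \tag{3}
$$

This multiplies the variance by $\theta^2$.

### Stationary Policies

Given a fair policy $x$, write $\rho=f(x)$, $c=\mathrm E\rho$ and $p=\Psi'(\rho)$. We call $x$ *stationary with multiplier* $\lambda\ge0$ if $\lambda V(x)=\lambda\varepsilon$ and

$$
\mathrm E[\nu f'(x)(y-x)]\le0\quad\text{for all }y\in\mathcal A,\qquad \nu:=p+2\lambda(c-\rho). \tag{4}
$$

These are the Karush–Kuhn–Tucker conditions for $U-\lambda V$. They hold at every local optimum and every fixed point of CPG. Indeed, when $V(x)=\varepsilon$, the direction $-(\rho-\rho_0)/f'(x)$ points into $\mathcal A$ and strictly decreases $V$ to first order, which supplies the constraint qualification.

### The Squared Shortfall

Let $P\ge\max_gf_g(1)$ be a ceiling on participation. The condition that we study is

$$
(P-f_g)^2\text{ is convex, or equivalently, }\ (P-f_g)f_g''\le(f_g')^2. \tag{S}
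$$

Concave curves satisfy it for every ceiling. The strictly convex curve $(3u+u^2)/4$ satisfies it with $P=1$.

## Local and Global Optima

**Theorem 1** (Local Optima Suffice). *Suppose Assumptions 1 and 2 hold and every curve satisfies Condition S. Let $x$ be stationary, with multiplier $\lambda$ and mean participation $c\ge\sqrt\varepsilon$.*

*(a) We have $U(x)\ge U^\star-C\varepsilon$.*

*(b) There is $\lambda_0=\lambda_0(K)$ such that, if $P\ge\max_gf_g(1)+1/K$ and $\lambda\ge\lambda_0$, then $x$ is the unique global optimum.*

*Proof Sketch.* Compare $x$ with another fair policy. Condition S lets the curvature of the variance offset that of the response curves, except when all rates move together. In that direction the variance is flat. However, the option to level down bounds the multiplier, so the uncompensated term is at most half of the first-order gain and can be absorbed. Full proofs of all four theorems are in the *Technical Appendix*.

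The excluded policies are easy to recognize, and have $U(x)\le K\,\mathrm E\rho^2\le2K\varepsilon$. Some exclusion is necessary. Take $f(u)=u$, $\varepsilon=1/k$ and $\mathcal A=\{u\ge0:u_1+u_g\le1\text{ for all }g\ge2\}$. Then $(1,0,\dots,0)$ is a local optimum of value $\varepsilon$, while $(0,1,\dots,1)$ is fair and has value $1-\varepsilon$.

Part (b) says that a stationary policy is globally optimal whenever fairness is sufficiently expensive at the margin. Large multipliers arise naturally. For $f(u)=u$, $\mathcal A=[0,\frac12]\times[0,1]$ and $\varepsilon<1/16$, the optimum has $\lambda=2+1/(2\sqrt\varepsilon)$.

### A Failure Mode of Local Search

Condition S cannot be weakened for any common curve.

**Theorem 2** (Spurious Optima). *Let all groups share a regular curve $f$ that violates Condition S with $P=f(1)$. There is $\gamma>0$ such that, for every sufficiently small $\varepsilon$, some instance has a local optimum $x$ with mean participation at least $\gamma$ and $U(x)\le U^\star-\gamma$. The instance has $O(1/\varepsilon)$ groups, and $\mathcal A$ is the downward closure of the mixtures of two policies.*

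The order $1/\varepsilon$ is the smallest possible. If $16K^6k\varepsilon\le1$, our proof of Theorem 1(a) applies without Condition S.

## Algorithm and Optimal Approximation Ratio

We now allow arbitrary polynomial-time methods with full knowledge of the curves. Fix a finite family $\mathcal F$ of regular curves with common endpoints $f(0)=\rho_0$ and $f(1)=P$, whose values and derivatives are computable in polynomial time. An instance assigns a curve to each group and presents $\mathcal A$ as a projection of a polytope defined by rational inequalities.

Let $Q_{f,c}$ be the convex envelope (the greatest convex minorant) of $(f-c)^2$ on $[0,1]$. Define

$$
\kappa(c)=\min_{f\in\mathcal F}\ \min_{0\le u\le h_f(c)}\Big[f(u)+\sqrt{Q_{f,c}(u)}\Big],\qquad
\alpha=\inf_{\rho_0<c\le P}\ \min_{f\in\mathcal F}\frac{\Psi_f(\kappa(c))}{\Psi_f(c)}. \tag{5}
$$

We have $\rho_0\le\kappa(c)\le c$. Informally, $\kappa(c)$ is the mean participation that can be secured efficiently when mean participation $c$ is attainable.

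**Proposition 1.** *We have $\alpha=1$ if and only if every $f\in\mathcal F$ satisfies Condition S.*

*Proof.* Each $\Psi_f$ is strictly increasing, so $\alpha=1$ exactly when $\kappa(c)=c$ for all $c$. This means that $Q_{f,c}=(c-f)^2$ on $[0,h_f(c)]$ for all $f$ and $c$. Taking $c=P$ gives Condition S. Conversely, Condition S implies $(c-f)f''\le(f')^2$ wherever $f\le c$. Then $(c-f)_+^2$ is a convex minorant of $(f-c)^2$, which gives the required equality. □

Our method, **Convexify and Level Down** (CLD), tries each $c$ in a grid on $(\rho_0,P]$ of mesh at most $\varepsilon$. Write $a_g=h_g(c)$ and $Q_g=Q_{f_g,c}$. The method solves the convex program

$$
\begin{aligned}
\underset{z\in\mathcal A}{\text{maximize}}\quad&\Lambda(z):=\mathrm E[\Psi'(c)f'(a)(z-a)]\\
\text{subject to}\quad&\mathrm E\,Q(z)\le\varepsilon+2\varepsilon^2 .
\end{aligned}\tag{CLD}
$$

If the program is feasible, CLD converts its solution into the rates

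$$
r_g=\max\{\rho_0,\ \kappa(c)+\sigma_g\},\qquad\sigma_g=\operatorname{sign}(z_g-a_g)\sqrt{Q_g(z_g)}, \tag{6}
$$

and applies Equation (3) with $\theta=1-2\varepsilon$. It returns the best of the resulting policies.

**Theorem 3** (Approximation). *For $\varepsilon\le1/4$, CLD runs in time polynomial in the input size and $1/\varepsilon$, and returns a fair policy $u$ with*

$$
U(u)\ge\alpha U^\star-C\big(\varepsilon+(1-\alpha)\sqrt\varepsilon\big).
$$

**Theorem 4** (Matching Hardness). *Fix $\mathcal F$.*

*(a) If $\alpha<1$, then for every $\eta>0$ there are constants $A>B>0$ with $B/A<\alpha+\eta$ such that, for every sufficiently small fixed $\varepsilon>0$, it is NP-hard to distinguish $U^\star\ge A$ from $U^\star\le B$.*

*(b) For every sufficiently small fixed $\varepsilon>0$, there is $B$ such that it is NP-hard to distinguish $U^\star\ge B+\varepsilon/(9K^3)$ from $U^\star\le B$.*

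*Proof Sketch.* Each value of the convex envelope is an average of two values of $(f-c)^2$. It is NP-hard to tell whether a block of groups can be split between the two corresponding accuracies, or is confined near their average. We size this block so that it uses the whole variance budget. The other groups can then participate at rate $c$ in the first case, but only at about $\kappa(c)$ in the second.

Exact parity is easy for every family. At $\varepsilon=0$, bisection finds the largest $c$ with $h(c)\in\mathcal A$. When Condition S fails, the best approximation ratio is therefore discontinuous at $\varepsilon=0$.

### Special Case: Logistic Participation Rates

For a logistic curve and ceiling $P=1$, Condition S reduces to $1-2f\le f$. Theorem 1(a) thus applies whenever **at least one third of each group participates regardless of accuracy**.

The curve in Figure 1 of Raab et al. is $f(u)=1/(1+e^{-20(u-0.62)})$, whose baseline is nearly zero. Take $c=P=f(1)>0.999$. Since $0.49=0.3\cdot0+0.7\cdot0.7$ and $f(0.7)>0.832$,

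$$
Q_{f,P}(0.49)\le0.3+0.7\cdot0.168^2<0.32 .
$$

With $f(0.49)<0.07$, this gives $\kappa(P)<0.636$. As $h(0.636)<0.648$, we obtain

$$
\alpha<0.636\cdot0.648/0.999<0.42 .
$$

For this curve and all sufficiently small $\varepsilon>0$, guaranteeing 42% of the best fair value is NP-hard.

## Conclusion

Convexity of the squared shortfall determines both whether fair local optima are nearly global and whether nearly optimal fair policies can be computed efficiently. When it fails, Equation (5) gives the exact limiting approximation ratio. We have not determined the exact ratio at a fixed positive $\varepsilon$, or the corresponding thresholds for other disparity measures.

## Ethical Statement

CLD deliberately lowers the accuracy of some groups. The model permits this, but many applications should not. A variance constraint also allows a small fraction of groups to be abandoned, so near-optimality does not protect each group.

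Our constants are not optimized, and they are large for curves with nearly flat tails. CLD requires known curves. The hardness results concern worst-case sets described by inequalities, and do not cover every representation of a model class.

## References

Anagnostides, I.; Chauhan, R.; Panageas, I.; Sandholm, T.; and Yan, J. 2026. On the Computational Complexity of Performative Prediction. arXiv:2601.20180.

Arora, S.; Lund, C.; Motwani, R.; Sudan, M.; and Szegedy, M. 1998. Proof Verification and the Hardness of Approximation Problems. *Journal of the ACM*, 45(3).

Auer, P.; Herbster, M.; and Warmuth, M. K. 1995. Exponentially Many Local Minima for Single Neurons. In *NeurIPS*.

Bellare, M.; and Rogaway, P. 1995. The Complexity of Approximating a Nonlinear Program. *Mathematical Programming*, 69.

Briët, J.; Regev, O.; and Saket, R. 2015. Tight Hardness of the Non-commutative Grothendieck Problem. In *FOCS*.

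Dean, S.; Curmei, M.; Ratliff, L. J.; Morgenstern, J.; and Fazel, M. 2022. Multi-learner Risk Reduction under Endogenous Participation Dynamics. arXiv:2206.02667.

Guruswami, V.; Raghavendra, P.; Saket, R.; and Wu, Y. 2016. Bypassing UGC from Some Optimal Geometric Inapproximability Results. *ACM Transactions on Algorithms*, 12(1).

Hardt, M.; Megiddo, N.; Papadimitriou, C.; and Wootters, M. 2016. Strategic Classification. In *ITCS*.

Hashimoto, T.; Srivastava, M.; Namkoong, H.; and Liang, P. 2018. Fairness without Demographics in Repeated Loss Minimization. In *ICML*.

Jagadeesan, M.; Zrnic, T.; and Mendler-Dünner, C. 2022. Regret Minimization with Performative Feedback. In *ICML*.

Miller, J.; Perdomo, J. C.; and Zrnic, T. 2021. Outside the Echo Chamber: Optimizing the Performative Risk. In *ICML*.

Raab, R.; Boczar, R.; Fazel, M.; and Liu, Y. 2024. Fair Participation via Sequential Policies. In *AAAI*.

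Raz, R. 1998. A Parallel Repetition Theorem. *SIAM Journal on Computing*, 27(3).

Reid, M. D.; and Williamson, R. C. 2010. Composite Binary Losses. *Journal of Machine Learning Research*, 11.

Udell, M.; and Boyd, S. 2016. Bounding Duality Gap for Separable Problems with Linear Constraints. *Computational Optimization and Applications*, 64(2).

Yan, W.; and Cao, X. 2023. Zero-Regret Performative Prediction Under Inequality Constraints. In *NeurIPS*.

Zhang, X.; Khalili, M. M.; Tekin, C.; and Liu, M. 2019. Group Retention when Using Machine Learning in Sequential Decision Making. In *NeurIPS*.

## Technical Appendix

### Proof of Theorem 1

If $c=P$, then $x=(1,\dots,1)$ is the unique optimum. Assume $c<P$, and write $\bar p=\mathrm Ep$ and $\beta=K^3$. Equation (2) and $c\ge\sqrt\varepsilon$ give

$$
\sqrt\varepsilon\le c\le K\bar p,\qquad 0\le p\le2K,\qquad\|p\|\le2K\sqrt{c^2+\varepsilon}\le3K^2\bar p. \tag{7}
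$$

We have $\nu\ge0$. If $x_g>0$, this follows by lowering coordinate $g$ in Equation (4). If $x_g=0$, it follows from $\rho_g=\rho_0\le c$. Hence $2\lambda(\rho-c)_+\le p$, and

$$
\lambda\,\mathrm E(c-\rho)_+=\lambda\,\mathrm E(\rho-c)_+\le\bar p/2. \tag{8}
$$

**Step 1: A comparison inequality.** For any fair $y$, put

$$
\Delta=f(y)-\rho,\quad\delta=\mathrm E\Delta,\quad\xi=\Delta-\delta,\quad s=\|\xi\|,\quad D=\mathrm E[p\Delta].
$$

Both policies are fair, so $s\le2\sqrt\varepsilon$. Taylor's theorem gives

$$
|U(y)-U(x)-D|\le C(\delta^2+s^2). \tag{9}
$$

Let $e=\Delta-f'(x)(y-x)$. Assumption 2 gives $e\le\beta\Delta^2/2$. The tangent inequality for $(P-f)^2$ at $x$ gives $2(P-\rho)e\le\Delta^2$. Thus $e\le b\Delta^2/2$, where $b=\min\{\beta,1/(P-\rho)\}$ and $1/0=\infty$.

Set $w=b\,(c-\rho)_+$. Then $0\le w<1$, and $\lambda\mathrm Ew\le\beta\bar p/2$ by Equation (8). Equation (4) and $\nu\ge0$ imply

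$$
\mathrm E[\nu\Delta]\le\mathrm E[\nu e]\le\tfrac\beta2\mathrm E[p\Delta^2]+\lambda\mathrm E[w\Delta^2].
$$

On the other hand, expanding $V(y)$ and using $\lambda V(x)=\lambda\varepsilon$ gives

$$
\mathrm E[\nu\Delta]=D+\lambda\big(V(x)-V(y)+s^2\big)\ge D+\lambda s^2 .
$$

Since $\mathrm E[p\Delta^2]\le2\bar p\delta^2+4Ks^2$, we conclude that

$$
D+\lambda\,\mathrm E[\xi^2-w\Delta^2]\le C(\bar p\delta^2+s^2). \tag{10}
$$

**Step 2: Groups far below the mean.** Define

$$
S=\{g:c-\rho_g>1/(4\beta)\},\qquad\mu=\lambda\mathrm E[(c-\rho)1_S],\qquad T=\mathrm E[\xi^21_{S^c}].
$$

Fairness of $x$ gives $\mathrm E1_S\le16\beta^2\varepsilon$ and $\mu\le4\beta\lambda\varepsilon$. Equation (8) gives $\mu\le\bar p/2$. In particular, $\mu^2\le C\lambda\varepsilon$.

We bound $\xi^2-w\Delta^2$ from below in three cases.

- Outside $S$, we have $w\le1/4$, so it is at least $\xi^2/2-2w\delta^2$.
- On $S$, if $\delta\ge0$, minimizing over $\xi$ and using $\delta\le P-c$ gives
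$$
\xi^2-w(\xi+\delta)^2\ge-\frac{w\delta^2}{1-w}\ge-\frac{(c-\rho)\delta^2}{P-c}\ge-\delta(c-\rho).
$$
- On $S$, if $\delta<0$, it is at least $(\Delta-\delta)^2-\Delta^2\ge-2|\delta|\ge-8\beta|\delta|(c-\rho)$.

Writing $\delta_\pm=\max\{\pm\delta,0\}$ and substituting into Equation (10),

$$
D+\lambda T/2\le\mu(\delta_++8\beta\delta_-)+C(\bar p\delta^2+\varepsilon). \tag{11}
$$

On $S$ we have $p\le2Kc$ and $|\xi|\le2$. Splitting $\mathrm E[p\xi]$ over $S$ and its complement and using Equation (7),

$$
|D-\bar p\delta|=|\mathrm E[p\xi]|\le C\bar p(\sqrt T+\varepsilon).
$$

Suppose $D\ge0$. Then $\delta_+\le D/\bar p+C(\sqrt T+\varepsilon)$ and $\delta_-\le C(\sqrt T+\varepsilon)$. Our bounds on $\mu$ yield

$$
\mu(\delta_++8\beta\delta_-)\le D/2+C\sqrt{\varepsilon\lambda T}+C\varepsilon\le D/2+\lambda T/2+C\varepsilon.
$$

Equation (11) now gives the following bound, which is trivial when $D<0$:

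$$
D\le C(\bar p\delta^2+\varepsilon)\quad\text{for every fair }y. \tag{12}
$$

**Step 3: The change in the mean.** We have $\bar p\delta\le D+\|p\|s$. By Equations (7) and (12), there is $C_1=C_1(K)\ge1$ such that every fair $y$ satisfies

$$
\delta\le C_1(\delta^2+\sqrt\varepsilon).
$$

If $\delta>0$, level $y$ down by Equation (3) until its mean rate is $c+\delta'$, where $\delta'=\delta/(2C_1)$. The new policy is fair, so the same inequality holds for $\delta'$. Since $C_1\delta'\le1/2$, we obtain $\delta'\le2C_1\sqrt\varepsilon$. Thus $\delta\le C\sqrt\varepsilon$.

Now suppose $\delta<0$ and $U(y)\ge U(x)$. Write $U(y)-U(x)=\mathrm E[\tilde p\Delta]$, where $\tilde p=\int_0^1\Psi'(\rho+t\Delta)\,dt$. By Equation (2), $\mathrm E\tilde p\ge c/(2K)$ and $\|\tilde p\|\le K(\|\rho\|+\|f(y)\|)\le3Kc$. Hence $0\le\delta\,\mathrm E\tilde p+\|\tilde p\|s$ implies

$$
\delta\ge-6K^2s. \tag{13}
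$$

Every fair $y$ with $U(y)\ge U(x)$ therefore has $|\delta|\le C\sqrt\varepsilon$. Equations (9) and (12) prove part (a).

Outside $S$, this argument works equally well with $b=\beta$, which does not require Condition S. If $16K^6k\varepsilon\le1$, then $S$ is empty because $(c-\rho_g)^2\le k\varepsilon$. This proves the remark after Theorem 2.

**Step 4: Exact optimality.** In part (b), $P-c\ge1/K$, so $w\le K/(K+1)$. From $\Delta^2\le(1+\frac1{2K})\xi^2+(1+2K)\delta^2$ we obtain $\xi^2-w\Delta^2\ge\xi^2/(4K)-3Kw\delta^2$. Equation (10) becomes

$$
D+\lambda s^2/(4K)\le C(\bar p\delta^2+s^2). \tag{14}
$$

Let $y$ be fair with $U(y)\ge U(x)$. Since $s^2\le2K\bar ps$ and $\bar p\delta\le D+\|p\|s$, Equation (14) gives $\delta\le C(\delta^2+s)$.

By Equation (8), $\lambda\varepsilon=\lambda V(x)\le\lambda\mathrm E|\rho-c|\le2K$. Step 3 then gives $|\delta|\le C/\sqrt\lambda$. For sufficiently large $\lambda_0$, the term $C\delta^2$ can thus be absorbed when $\delta>0$. Together with Equation (13), this shows that $|\delta|\le Cs$.

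Equation (9) now gives $D\ge-Cs^2$, so Equation (14) yields $\lambda s^2\le Cs^2$. Taking $\lambda_0$ larger than this last constant forces $s=\delta=0$. Hence $y=x$. □

### Proof of Theorem 2

Choose $a\in(0,1)$ with $(P-f(a))f''(a)>f'(a)^2$. By continuity, there are $c<P$ and $\tau>0$ such that $f<c$ and $(c-f)^2$ is strictly concave on $I=[a-2\tau,a+2\tau]\subset(0,1)$. For $|t|\le2\tau$, define

$$
G_d(t)=(d-f(a+t))^2+(d-f(a-t))^2,\qquad M=G_c(\tau).
$$

The function $G_c$ is even and strictly concave, so it decreases strictly with $|t|$. Choose $\eta>0$ small enough that $c+2\eta\le P$, that $f<c-2\eta$ on $I$, and that

$$
G_{c-2\eta}(0)>M+\eta^2,\qquad G_{c+2\eta}(2\tau)\le M.
$$

We also have $G_{c-\eta}(-\tau)\le M$, and $G_{c+\eta}(t)>M+\eta^2$ for $|t|\le\tau$.

Take $k=\lceil M/\varepsilon\rceil$. For small $\varepsilon$, we have $k\ge3$ and $M\le k\varepsilon\le M+\eta^2$. Let $z(t)=(a+t,a-t,1,\dots,1)$. Let $\mathcal A_-$ and $\mathcal A_+$ be the downward closures of $z([-\tau,0])$ and $z([0,2\tau])$. Their union $\mathcal A$ is the downward closure of a segment. We use three facts.

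1. If $u\le z(t)$ has mean rate at least $d\ge c-2\eta$, its first two coordinates give $kV(u)\ge G_d(t)$.
2. If $t\in[-\tau,2\tau]$, $d\in[\rho_0,P]$ and $G_d(t)\le M$, then $(a+t,a-t,h(d),\dots,h(d))$ is fair and has value $\Psi(d)+O(\varepsilon)$.
3. By Taylor's theorem, every fair policy with mean rate $d$ has value $\Psi(d)+O(\varepsilon)$.

Let $x$ maximize $U$ over the fair policies in $\mathcal A_-$. Fact 2 gives $U(x)\ge\Psi(c-\eta)-O(\varepsilon)$. By Fact 3, the mean rate of $x$ exceeds $c-2\eta$ for small $\varepsilon$. By Fact 1, it is below $c+\eta$.

If $x$ also belonged to $\mathcal A_+$, then $x\le z(0)$, and Fact 1 would give $kV(x)>M+\eta^2$, contradicting fairness. As $\mathcal A_+$ is closed, $x$ is therefore a local optimum over all of $\mathcal A$. Finally,

$$
U(x)\le\Psi(c+\eta)+O(\varepsilon),\qquad U^\star\ge\Psi(c+2\eta)-O(\varepsilon),
$$

where the second bound is Fact 2 with $t=2\tau$. The gap stays bounded away from zero. □

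### Proof of Theorem 3

**Lemma 1.** *Fix a group and a level $c$, and write $t=z-a$. Then $Q(z)\ge t^2/K^2$ and $\sigma\ge f'(a)t-Ct^2$.*

*Proof.* The function $(u-a)^2/K^2$ is a convex minorant of $(f-c)^2$, which proves the first claim. If $t\le0$, then $\sigma\ge f(z)-c$, and Taylor's theorem proves the second.

Suppose $0<t\le K^{-8}/2$. The function $(f-c)^2$ is convex on $[a,a+K^{-4}]\cap[0,1]$, since $(f-c)|f''|\le K^{-2}\le(f')^2$ there. Its tangent line at $z$ is thus a minorant on that interval. This line is nonpositive at $a$ and has slope in $[0,2K^2t]$. It is therefore nonpositive to the left of $a$. At $a+v$ with $v\ge K^{-4}$, it is at most $2K^2tv\le v^2/K^2$. So the line is a minorant on all of $[0,1]$. Hence $\sigma=f(z)-c$, and Taylor's theorem applies again.

Finally, if $t>K^{-8}/2$, then $\sigma\ge0\ge f'(a)t-2K^9t^2$. □

**Feasibility.** Write $\kappa=\kappa(c)$. If $z_g\ge a_g$, then $\kappa+\sigma_g\le c+\sqrt{Q_g(z_g)}\le f_g(z_g)$. If $z_g<a_g$, then $\kappa+\sigma_g\le f_g(z_g)$ by Equation (5). Thus $\rho_0\le r\le f(z)$, so $r$ is achievable.

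Since $\kappa\ge\rho_0$, we have $|r-\kappa|\le|\sigma|$. The final variance is therefore at most

$$
(1-2\varepsilon)^2(\varepsilon+2\varepsilon^2)\le\varepsilon-2\varepsilon^2.
$$

**Value.** Let $y$ be optimal, and take a grid point $c$ within $\varepsilon$ of its mean rate. Then $\mathrm EQ(y)\le\mathrm E(f(y)-c)^2\le\varepsilon+\varepsilon^2$. So $y$ is feasible for Equation (CLD), and $\Lambda(z)\ge\Lambda(y)$.

By Lemma 1, $\|y-a\|^2$ and $\|z-a\|^2$ are at most $C\varepsilon$. Taylor's theorem and Lemma 1 then give

$$
U^\star\le\mathrm E\Psi(c)+\Lambda(y)+C\varepsilon,\qquad
|\Lambda(y)|\le C\sqrt\varepsilon,\qquad
\mathrm E[\Psi'(c)\sigma]\ge\Lambda(y)-C\varepsilon.
$$

Also $\alpha\le\Psi_g(\kappa)/\Psi_g(c)\le\kappa/c$, so $c-\kappa\le1-\alpha$. Using $r-\kappa\ge\sigma$ and $\Psi'\ge0$,

$$
\begin{aligned}
\mathrm E\Psi(r)&\ge\mathrm E\Psi(\kappa)+\mathrm E[\Psi'(\kappa)\sigma]-C\varepsilon\\
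&\ge\alpha\,\mathrm E\Psi(c)+\Lambda(y)-C(1-\alpha)\sqrt\varepsilon-C\varepsilon\\
&\ge\alpha U^\star-C(1-\alpha)\sqrt\varepsilon-C\varepsilon .
\end{aligned}
$$

The final application of Equation (3) costs at most $C\varepsilon$.

**Running time.** There are $O(1/\varepsilon)$ grid points. The univariate functions involved can be tabulated to any accuracy polynomial in $\varepsilon$ in time polynomial in $1/\varepsilon$. Replacing each $Q_g$ by a piecewise linear convex approximation makes Equation (CLD) a linear program. Both feasibility arguments above leave a margin of at least $\varepsilon^2$, which absorbs the numerical errors. Clipping the computed output to $[0,z]$ keeps it in $\mathcal A$. □

### Proof of Theorem 4

We use the hardness of Label Cover (Arora et al. 1998; Raz 1998). An instance is a bipartite graph with a map $\phi_{vw}:[R]\to[R]$ on each edge $vw$. A labeling $l$ satisfies that edge if $\phi_{vw}(l(v))=l(w)$. For every $\zeta>0$, there is a constant $R$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most a fraction $\zeta$.

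**Lemma 2.** *Fix $\zeta>0$ and rationals $0\le a<b\le1$ and $\pi\in(0,1)$. Put $\bar u=(1-\pi)a+\pi b$. Given a nonempty $\mathcal B\subseteq[a,b]^n$, presented as a projection of a rational polytope, it is NP-hard to distinguish the following cases.*

- *Yes: some $z\in\mathcal B$ has a fraction $\pi$ of its coordinates equal to $b$ and the rest equal to $a$.*
- *No: every $z\in\mathcal B$ satisfies $\frac1n\sum_i(z_i-\bar u)^2\le\zeta$.*

*Proof.* Write $\pi=j/N$. Give each vertex $v$ of a Label Cover instance a probability vector $\mu_v$ on $[R]$. For each edge $vw$, require $\mu_w$ to be the image of $\mu_v$ under $\phi_{vw}$. These constraints are linear. If they are infeasible, the instance is not satisfiable, and we output $\mathcal B=\{\bar u\}$.

Otherwise, let $\mathcal B$ consist of the vectors with one coordinate for each edge $vw$ and each $\omega\in[N]^R$, given by

$$
z_{vw,\omega}=a+(b-a)\sum_{i=1}^R\mu_w(i)\,1[\omega_i\le j].
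$$

A satisfying labeling gives point masses $\mu_v$, and hence the Yes case.

For any feasible $\mu$ and uniform $\omega$, the coordinate $z_{vw,\omega}$ has mean $\bar u$ and variance at most $\sum_i\mu_w(i)^2$. If labels are drawn independently from the $\mu_v$, this sum is exactly the probability that $vw$ is satisfied. When no labeling satisfies more than a fraction $\zeta$ of the edges, averaging over edges gives the No case. □

**Part (a).** We may assume $\alpha+\eta<1$. By Equation (5), choose $c$, $\tilde f\in\mathcal F$ and $c'\in(\kappa(c),c)$ with

$$
\Psi_{\tilde f}(c')/\Psi_{\tilde f}(c)<\alpha+\eta.
$$

Let $f\in\mathcal F$ attain $\kappa(c)$. Each value of the convex envelope of a continuous function on an interval is attained by a mixture of two points. By continuity, we can therefore choose rationals $a<b$ and $\pi\in(0,1)$ with

$$
f(\bar u)+\sqrt q<c',\qquad q:=(1-\pi)(f(a)-c)^2+\pi(f(b)-c)^2>0.
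$$

Choose $\zeta\in(0,1)$ so that $f(\bar u)+K\sqrt\zeta+\sqrt{(1+\zeta)q}\le c'$, and suppose $\varepsilon\le\zeta q$.

Given $\mathcal B$ from Lemma 2, set $k=n\lceil q/\varepsilon\rceil$ and $\theta=n/k$. Then $q\le\varepsilon/\theta\le(1+\zeta)q$. Give the first $n$ groups the curve $f$ and the others the curve $\tilde f$. Let $\mathcal A$ be the downward closure of $\mathcal B\times[0,1]^{k-n}$.

In the Yes case, use the promised vector on the first $n$ groups and rate $c$ on the others. The variance is at most $\theta q\le\varepsilon$, so

$$
U^\star\ge(1-\theta)\Psi_{\tilde f}(c)=\Psi_{\tilde f}(c)-O(\varepsilon).
$$

In the No case, take any fair policy, with rates $\rho$ and mean rate $d$. The mean rate $d_1$ of the first $n$ groups is at most $f(\bar u)+K\sqrt\zeta$. Since $\theta(d-d_1)^2\le V\le\varepsilon$, we obtain $d\le c'$. By Taylor's theorem, the policy has value at most

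$$
\theta+\mathrm E\Psi_{\tilde f}(\rho)\le\Psi_{\tilde f}(c')+O(\varepsilon).
$$

It remains to take $A$ slightly below $\Psi_{\tilde f}(c)$ and $B$ slightly above $\Psi_{\tilde f}(c')$.

**Part (b).** Give every group the same $f\in\mathcal F$, and let $\psi(u)=uf(u)$. This function is increasing and $2K$-Lipschitz, and $\psi''\ge1/K$ on $[0,K^{-2}]$. For small $\varepsilon$, choose rationals $a<b$ in this interval with $\sqrt\varepsilon/K\le b-a\le2\sqrt\varepsilon/K$. Apply Lemma 2 with $\pi=1/2$, and let $\mathcal A$ be the downward closure of $\mathcal B$.

In the Yes case, the promised vector has $V\le K^2(b-a)^2/4\le\varepsilon$, so

$$
U^\star\ge\frac{\psi(a)+\psi(b)}2\ge\psi(\bar u)+\frac{\varepsilon}{8K^3}.
$$

In the No case, $U^\star\le B:=\psi(\bar u)+2K\sqrt\zeta$. Choosing $\zeta$ with $2K\sqrt\zeta\le\varepsilon/(72K^3)$ completes the proof. □
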